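# Universal scaling of the optimal size of random neural networks near criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the rest state of a random neural network is linearly unstable when the disorder $\sigma$ lies just below its critical value $1$. For complex Gaussian weights, Wainrib and García del Molino showed that the size maximizing this probability diverges as $\sigma\to1^-$, and that the maximum tends to $1$. We determine both rates for i.i.d. centered sub-Gaussian weights that are either real ($\beta=1$) or complex with $\mathbb E[J_{ij}^2]=0$ ($\beta=2$). The optimal size is asymptotic to $s_*^2(1-\sigma)^{-2}$, and the probability of stability at that size is $\exp[-(\beta c_*+o(1))(1-\sigma)^{-1/2}]$. The constants $s_*$ and $c_*$ solve an explicit one-variable maximization and do not depend on the law of the weights.

**A finite random network can be unstable at a level of disorder where an infinite one is stable. Adding neurons creates more modes that may become unstable, but it also sharpens the edge of the spectrum, so instability is most likely at an intermediate size. Near criticality, networks of very different sizes are all unstable with probability close to one. To find the optimal size, one must therefore compare very small probabilities of stability. We compute their exponential rate for independent, identically distributed sub-Gaussian weights. In particular, real Gaussian, uniform and binary synapses have the same optimal size to leading order.**

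## I. INTRODUCTION

The random neural network of Sompolinsky, Crisanti and Sommers [1] is
$$\frac{dx_i}{dt}=-x_i+\sum_{j=1}^nJ_{ij}\phi(x_j),\qquad 1\le i\le n,$$
where $\phi$ is an odd sigmoid with $\phi'(0)=1$, and the weights $J_{ij}$ are independent and centered with variance $\sigma^2/n$. The rest state is linearly stable when all eigenvalues of $\mathbf J=(J_{ij})$ have real part less than $1$. Let $p_n(\sigma)$ be the probability of this event, and let $q_n=1-p_n$.

Wainrib and García del Molino [2] found that, for $\sigma$ slightly below $1$, $q_n(\sigma)$ peaks at an intermediate size $n^*(\sigma)$. For complex Gaussian weights they proved that $n^*(\sigma)\to\infty$ and $q_{n^*(\sigma)}(\sigma)\to1$ as $\sigma\to1^-$. Their theorem gives no rates, and they treated real weights numerically.

Their proof uses Bender's Gumbel law for the rightmost eigenvalue [3]. This law has since been established for real Gaussian matrices [4,5] and for a general class of complex i.i.d. matrices [6]. It describes the sizes at which $p_n$ is of order one, so it cannot locate the minimum of $p_n$. Upper tails of the rightmost Gaussian eigenvalue are studied in [7,8]. The closest results on lower tails concern macroscopic deviations, at speed $n^2$. Byun [9] computed the rate function for the rightmost complex Gaussian eigenvalue, and Han [10] bounded the lower tail of the spectral radius for sub-Gaussian entries with bounded density.

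The optimal size depends on a different part of the lower tail, where the speed is $n^{1/4}$. Our purpose is to compute this part for real and complex sub-Gaussian weights, with no density assumption and no moment matching beyond second order. We state the results and derive the optimal size in **section II**. We analyze Gaussian matrices in **section III** and pass to general weights in **section IV**. The scope of the results is discussed in **section V**.

## II. PROBABILITY OF LINEAR STABILITY

Let $\xi$ be a random variable with
$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2=1,\qquad \mathbb Ee^{c|\xi|^2}<\infty\ \text{ for some }c>0. \tag{1}$$
We assume that either $\xi$ is real, and set $\beta=1$, or $\xi$ is complex with $\mathbb E\xi^2=0$, and set $\beta=2$. Let $X$ be an $n\times n$ matrix of independent copies of $\xi$, and let $\mathbf J=\sigma X/\sqrt n$.

Write $\Lambda$ for the spectrum of $X$ and $N(D)$ for the number of its eigenvalues in $D$. Put
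$$D_{s,S}=\{z:\ s\le \operatorname{Re}z-\sqrt n<S\},\qquad D_s=D_{s,\infty},\qquad P_n(s)=\mathbb P[N(D_s)=0].$$
Then $p_n(\sigma)=P_n(\varepsilon\sqrt n)$ with $\varepsilon=1/\sigma-1$. With $\Phi$ the standard normal distribution function, define
$$F(s)=-\frac1\pi\int_0^\infty\sqrt v\,\log\Phi(2s+v)\,dv,\qquad \mathcal R(s)=\tfrac12\sqrt s\,F(s).$$
Our main result is the following.

**Theorem 1.** *The function $\mathcal R$ attains its maximum $c_*$ on $(0,\infty)$ at a unique point $s_*$. Let $\xi$ satisfy (1) and be real, or complex with $\mathbb E\xi^2=0$. Then*
$$\lim_{\sigma\to1^-}\ \sup_{n\ge1}\Big|\sqrt\varepsilon\,\log p_n(\sigma)+\beta\,\mathcal R(\varepsilon\sqrt n)\Big|=0. \tag{2}$$
*For each $\sigma\in(0,1)$ the supremum of $q_n(\sigma)$ over $n$ is attained, and every choice of maximizer $n^*(\sigma)$ satisfies*
$$\lim_{\sigma\to1^-}(1-\sigma)^2n^*(\sigma)=s_*^2,\qquad \lim_{\sigma\to1^-}\sqrt{1-\sigma}\,\log\big(1-q_{n^*(\sigma)}(\sigma)\big)=-\beta c_*. \tag{3}$$

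Numerical quadrature, which plays no role in the proofs, gives $s_*^2\approx0.021$ and $c_*\approx0.012$.

The exponents have a simple heuristic explanation. The line $\operatorname{Re}z=\sqrt n+s$ stays within bounded distance of the spectral disc along a length of order $n^{1/4}$. Each unit of this length contributes a constant factor to the probability of stability. Hence $-\log p_n$ should be $n^{1/4}=\sqrt{s/\varepsilon}$ times a decreasing function of $s=\varepsilon\sqrt n$. The precise statement is proved in sections III and IV.

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(i) for every $s\ge0$, $\ n^{-1/4}\log P_n(s)\to-\frac\beta2F(s)$ as $n\to\infty$;*

*(ii) there is a constant $C$ such that $-\log P_n(s)\le C\big(1+\frac{n^{1/4}}{1+s}\big)$ for all $n\ge1$ and $s\ge0$.*

We also use a bound of Alt, Erdős and Krüger [11, Remark 2.2]. It holds for real or complex centered i.i.d. entries of unit variance with all moments finite: for every $a>0$,
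$$\mathbb P\Big[\max_{\lambda\in\Lambda}|\lambda|\ge\sqrt n+n^a\Big]\to0. \tag{4}$$

*Proof of Theorem 1.* The function $\Phi(x)/\Phi'(x)=\int_0^\infty e^{xu-u^2/2}du$ is log-convex. By Prékopa's theorem, marginals of log-concave functions are log-concave. So $-\log\Phi(x)=\int_x^\infty\Phi'/\Phi$ is log-concave, and so is $F$. Thus $\mathcal R$ is strictly log-concave. It tends to zero at $0$ and at $\infty$, so it has a unique maximizer.

With $s=\varepsilon\sqrt n$ we have $\sqrt\varepsilon\log p_n=\sqrt s\,n^{-1/4}\log P_n(s)$. Since $P_n$ is monotone and $F$ is continuous, the convergence in Theorem 2(i) is locally uniform. This proves (2) over the sizes with $s\in[1/A,A]$, for any fixed $A$. For the other sizes, both terms in (2) are $O(\sqrt\varepsilon+A^{-1/2})$, by (ii) and the decay of $F$. Letting $A\to\infty$ gives (2).

By (4), $q_n(\sigma)\to0$ as $n\to\infty$, so a maximizer exists. By (2) and the uniqueness of $s_*$, we have $\varepsilon\sqrt{n^*}\to s_*$ and $\sqrt\varepsilon\log p_{n^*}\to-\beta c_*$. Since $\varepsilon\sim1-\sigma$, this is (3). ∎

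From now on $n$ is sufficiently large. The constants $C,c>0$ may depend on the law of $\xi$ and on parameters declared fixed.

## III. EXTREME EIGENVALUES OF GAUSSIAN MATRICES

In this section $\xi$ is a standard real or complex Gaussian variable. Besides gap probabilities, we need resolvent bounds that remain valid on events as rare as $e^{-Cn^{1/4}}$.

### A. The Ginibre kernel

Set $r(z)=|z|-\sqrt n$ and $\mathbb B=\{r<-1\}$. For $m\in\{n-1,n\}$, consider the projection kernel on $L^2(\mathbb C)$
$$K_m(z,w)=\frac1\pi e^{-(|z|^2+|w|^2)/2}\sum_{k<m}\frac{(z\bar w)^k}{k!}.$$
It satisfies
$$\pi K_m(z,z)\le e^{-r(z)_+^2}\quad(z\in\mathbb C),\qquad |K_m(z,w)|\le\frac{Ce^{-(r(z)^2+r(w)^2)/4}}{1+|z-w|}\quad(z,w\notin\mathbb B). \tag{5}$$

Indeed, the Poisson weights $\pi_k(x)=e^{-x}x^k/k!$ obey $\pi_k(|z|^2)\le e^{-r(z)^2}\pi_k(n)$ when $k\le n$ and $r(z)\ge0$. This gives the first bound. The moduli of the terms of $K_m(z,w)$ form a unimodal sequence, with maximum at most $Cn^{-1/2}e^{-(r(z)^2+r(w)^2)/2}$ outside $\mathbb B$. Summation by parts and Cauchy–Schwarz give
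$$|K_m(z,w)|\le Ce^{-(r(z)^2+r(w)^2)/2}\min\big(1,\ n^{-1/2}|1-e^{i\theta}|^{-1}\big),\qquad\theta=\arg(z\bar w).$$
The second bound follows because $|z-w|\le\sqrt n|1-e^{i\theta}|+|r(z)|+|r(w)|$.

Monomials are orthogonal on centered annuli. Hence the restriction of $K_m$ to $\{a\le r<a'\}$ has nonzero eigenvalues
$$\mathbb P\big[a\le\sqrt{\Gamma_j}-\sqrt n<a'\big],\qquad1\le j\le m, \tag{6}$$
where $\Gamma_j$ is a gamma variable of shape $j$. Since $\Phi(2)<0.98$, the central limit theorem shows that the restriction of $K_m$ to any subset of $\mathbb B^c$ has norm at most $0.98$.

Write $K=K_{n+\beta-2}$, and let $K_D$ be its restriction to $D$.

**Lemma 1.** *Fix $-1\le s<S\le\infty$ and $t\in[0,1]$, and let $D=D_{s,S}$. Then*
$$n^{-1/4}\log\det(1-tK_D)\to-F(s,S,t):=\frac1\pi\int_0^\infty\sqrt v\,\log\big(1-t[\Phi(2S+v)-\Phi(2s+v)]\big)\,dv.$$
*Moreover, uniformly in $s\ge-1$,*
$$-\log\det(1-K_{D_s})\le C\operatorname{Tr}K_{D_s}\le Cn^{1/4}e^{-s}. \tag{7}$$

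*Proof.* Write $z=(\sqrt n+r)e^{i\tau/\sqrt n}$, so that $d^2z=(1+r/\sqrt n)\,dr\,d\tau$. On $D_s$ we have $r\ge s+\tau^2/(4\sqrt n)$. Together with (5) and the norm bound, this gives (7).

Fix $k\ge1$. Let $I_n(y;E)$ be the integral of $K(z_1,z_2)\cdots K(z_k,z_1)$ over $E^k$ in all coordinates except $\tau_1$, which is held at $n^{1/4}y$. Then $n^{-1/4}\operatorname{Tr}K_D^k=\int I_n(y;D)\,dy$.

For $k\ge2$, the function $(1+|\tau|)^{-1}$ belongs to $L^{k/(k-1)}$. By (5) and Young's convolution inequality on the circle of length $2\pi\sqrt n$, we get $|I_n(y;D)|\le C_ke^{-y^2/4}$. For $k=1$ this is immediate. The same argument shows that, for any $E\subset\mathbb B^c$, the region where some $r_i$ or some circular distance $|\tau_i-\tau_{i+1}|$ exceeds $A$ contributes at most $C_kA^{-1/k}$.

In the remaining region, the condition $z_i\in D$ converges to $s+y^2/2\le r_i<S+y^2/2$. We may therefore replace $D$ by this annulus, with error $o(1)$. Rotation invariance and (6), with $j=n-u\sqrt n$, now give
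$$I_n(y;D)\to\frac1{2\pi}\int_0^\infty\big[\Phi(2S+y^2+u)-\Phi(2s+y^2+u)\big]^kdu.$$
Here the central limit theorem gives the limit of the summand, and Chebyshev's inequality bounds it by $C/(1+u^2)$. Integrating in $y$ yields
$$n^{-1/4}\operatorname{Tr}K_D^k\to\frac1\pi\int_0^\infty\sqrt v\,[\Phi(2S+v)-\Phi(2s+v)]^kdv.$$
Finally, $\operatorname{Tr}K_D^k\le0.98^{k-1}\operatorname{Tr}K_D$, so we may pass to the limit in $\log\det(1-tK_D)=-\sum_kt^k\operatorname{Tr}K_D^k/k$. ∎

### B. Regularity of the spectrum

Let $b(y)=\sqrt{2\pi}\,e^{2y^2}\operatorname{erfc}(\sqrt2|y|)$. The standard bounds on $\operatorname{erfc}$ give
$$1/b(y)=|y|+O(1),\qquad b(y)\asymp(1+|y|)^{-1}. \tag{8}$$
As a density on unordered configurations, the law of $\Lambda$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_je^{-|\lambda_j|^2}$ when $\beta=2$ [12]. When $\beta=1$ it is [13,14]
$$C_n\prod_{i<j}|\lambda_i-\lambda_j|\prod_je^{-|\lambda_j|^2/2}\prod_{\operatorname{Im}\lambda_j>0}\sqrt{2/\pi}\;b(\operatorname{Im}\lambda_j),\qquad C_n^{-1}=\prod_{j=1}^n2^{j/2}\Gamma(j/2), \tag{9}$$
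with respect to Lebesgue measure for the real eigenvalues and for those in the upper half-plane.

Let $\mathcal O$ be the event that exactly one eigenvalue is real. We claim that
$$\mathbb P[\mathcal O]\le e^{-c\sqrt n}.$$
Only $\beta=1$ and odd $n$ need be considered. By [15], a real Gaussian matrix $X'$ of even size $n-1$ has no real eigenvalue with probability at most $e^{-c\sqrt n}$. By (9),
$$\mathbb P[\mathcal O]=\frac1{2^{n/2}\Gamma(n/2)}\int_{\mathbb R} e^{-x^2/2}\,\mathbb E\big[|\det(X'-x)|;\ X'\text{ has no real eigenvalue}\big]dx.$$
Expanding the determinant gives $\mathbb E\det(X'-x)^2=(n-1)!\,\pi e^{x^2}K_n(x,x)$. Cauchy–Schwarz, (5) and Stirling's formula prove the claim.

We next move eigenvalues one or two at a time. The use of weighted Lagrange polynomials follows Ameur [16], and the circular average below is related to Thoma's isotropic averaging [17].

A *block* is a single eigenvalue if $\beta=2$. If $\beta=1$, it is a conjugate pair or a pair of real eigenvalues. Outside $\mathcal O$, every eigenvalue belongs to a block. Given a block, let $\Lambda'$ be the rest of the spectrum and set
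$$U(z)=\text{const}\cdot e^{-|z|^2/2}\prod_{\lambda\in\Lambda'}|z-\lambda|,\qquad\int_{\mathbb C}U^2=1.$$
Since $U$ is the modulus of a unit vector in the range of $K_n$, we have $U\le e^{-r_+^2/2}$ and $\int_{\mathbb B}U^2\ge0.02$. Call the block *weak* if $U\le n^{-12}$ at one of its points.

**Lemma 2.** *Let $\mathcal E,\mathcal E'$ be sets of spectra. Suppose that each spectrum in $\mathcal E$ has a block whose replacement by any block contained in $\mathbb B$ produces a spectrum in $\mathcal E'$. Then $\mathbb P[\mathcal E]\le n^5\mathbb P[\mathcal E']$. If the block can always be chosen weak, then $\mathbb P[\mathcal E]\le n^{-1}\mathbb P[\mathcal E']$.*

*Proof.* By the joint densities, the expectation of a sum over blocks is an iterated integral. The outer measure $\nu(d\Lambda')$ does not depend on the type of the block. The inner density is:

- $U(z)^2$ for a single complex eigenvalue;
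- $\sqrt{8/\pi}\,y\,b(y)U(z)^2$ for a conjugate pair, with $y=\operatorname{Im}z>0$;
- $|x-x'|U(x)U(x')$ for a real pair $x<x'$.

The total inner mass is at most $Cn^{3/2}$. Where $U\le n^{-12}$ we have $U\le n^{-6}e^{-r_+^2/4}$, so weak blocks have mass at most $Cn^{-9/2}$. Blocks in $\mathbb B$ have mass at least $cn^{-1/2}$. For $\beta=1$ this holds because, for small $c'$, the strip $|y|\le c'n^{-1/2}$ contributes at most $0.01$ to $\int_{\mathbb B}U^2$.

Let $\mathcal S$ be the set of $\Lambda'$ all of whose completions by a block in $\mathbb B$ lie in $\mathcal E'$. A spectrum has at most $n^2$ blocks, so $cn^{-1/2}\nu(\mathcal S)\le n^2\mathbb P[\mathcal E']$. On the other hand, $\mathbb P[\mathcal E]\le Cn^{3/2}\nu(\mathcal S)$, and $\mathbb P[\mathcal E]\le Cn^{-9/2}\nu(\mathcal S)$ in the weak case. ∎

Put $\psi_R(z)=\log_+\big(R^2/\max(1,|z|^2)\big)$. Call a finite set *regular* if each of its points $\lambda$ satisfies
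$$r(\lambda)\le\log n,\qquad\sum_{\lambda'}\psi_R(\lambda-\lambda')\le R^2+30\log n\quad(1\le R\le\sqrt n), \tag{10}$$
where the sum runs over the set. Subsets of regular sets are regular.

An eigenvalue $\lambda$ in a block that is not weak satisfies (10). The first condition follows from $U\le e^{-r_+^2/2}$. For the second, average $\log U^2\le0$ over the circle of radius $R$ about $\lambda$:
$$\sum_{\lambda'\in\Lambda'}\log_+\frac{R^2}{|\lambda-\lambda'|^2}\le R^2-\log U(\lambda)^2\le R^2+24\log n.$$
The block itself adds at most $2\log n$ to the sum in (10).

Let $V$ be the least number of eigenvalues whose removal leaves a regular set. Outside $\mathcal O$, a spectrum with $V>0$ has a weak block, and replacing that block lowers $V$ by at most $2$. Iterating Lemma 2 gives
$$\mathbb P[V\ge k]\le n^{-k/2}+e^{-c\sqrt n}. \tag{11}$$
Now let $s\ge-1$, and let $\mathcal A$ be the event that $D_s$ contains no eigenvalue, or the event that it contains no non-real eigenvalue. Moving a block into $\mathbb B$ preserves $\mathcal A$, so
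$$\mathbb P[\mathcal A\cap\{V>0\}]\le n^{-1}\mathbb P[\mathcal A]+e^{-c\sqrt n}. \tag{12}$$

Set $k_n=\log n/\log\log n$ and $\alpha(z,\lambda)=(1+|z-\lambda|^2)^{-1}$.

**Lemma 3.** *A regular set has at most $Ck_n$ points in any unit disc. Uniformly over regular sets and $|z|\ge\sqrt n$,*
$$\sum_\lambda\alpha(z,\lambda)\le(\tfrac12+o(1))\log n.$$

*Proof.* The first claim follows from (10) with $R^2=\log n$. With $R=4\rho$, (10) shows that a disc of radius $\rho\in[1,2\log^2n]$ contains at most $C(\rho^2+\log n)$ points. Use the first bound up to distance $\rho_0=\log\log n$ from $z$, and the second on dyadic annuli beyond it. The points within distance $\log^2n$ of $z$ then contribute
$$O\big(k_n\log\rho_0+\log\log n+\rho_0^{-2}\log n\big)=o(\log n).$$

For the other points, take $R=\log n$ and $\Psi=\sum_\lambda\psi_R(\cdot-\lambda)$. This function is continuous, compactly supported, and subharmonic at distance greater than $1$ from the set. Its maximum is therefore attained within distance $1$ of a point $\lambda$ of the set. Moving from there to $\lambda$ changes the term indexed by $\lambda'$ by at most $C/(1+|\lambda-\lambda'|)$, and not at all if $|\lambda-\lambda'|>R+1$. Thus
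$$\Psi\le R^2+30\log n+CRk_n=(1+o(1))R^2.$$
Since $\int\psi_R=\pi(R^2-1)$, it follows that
$$\sum_{|\lambda-z|>\log^2n}\frac1{|z-\lambda|^2}\le\frac{1+o(1)}\pi\int_{\substack{r(w)\le2\log n\\|w-z|\ge\frac12\log^2n}}\frac{d^2w}{|z-w|^2}.$$
Each circle about $z$ meets this domain in an angle at most $\pi+o(1)$. Radii up to $\sqrt n$ therefore contribute at most $(\frac12+o(1))\log n$. Larger radii contribute $O(1)$, because the domain has area $O(n)$. ∎

### C. Gap probabilities

Let $N'(D)=N(D)$ if $\beta=2$. If $\beta=1$, let $N'(D)$ count the eigenvalues in $D$ with positive imaginary part. For $D=D_{s,S}$, put $g(t)=\mathbb E(1-t)^{N'(D)}$.

**Lemma 4.** *Let $\Delta=n^{1/8}\log n$. Uniformly in $-1\le s<S\le\infty$ and complex $|t|\le1.01$,*
$$|g(t)|^{2/\beta}\le e^{C\Delta}|\det(1-tK_D)|, \tag{13}$$
$$\mathbb P[N(D_s)=0,\ V=0]\ge e^{-C\Delta\log n}\det(1-K_{D_s})^{\beta/2}. \tag{14}$$

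*Proof.* For $\beta=2$ the spectrum is determinantal with kernel $K$, so $g(t)=\det(1-tK_D)$. Then (14) follows from (7) and (12).

Let $\beta=1$. The Pfaffian generating functional of Sommers and Wieczorek [14, Eqs. (40)–(46), (54), (65)] holds for both parities of $n$. Squaring it and using $\det(1-AB)=\det(1-BA)$ gives
$$g(t)^2=\det(1-t\widetilde K_D),\qquad\widetilde K(z,w)=\frac{z-\bar w}{2i}\operatorname{sgn}(y')\sqrt{b(y)b(y')}\,K(z,w),$$
where $y=\operatorname{Im}z$ and $y'=\operatorname{Im}w$.

By (8), both $\frac{z-\bar w}{2i}\operatorname{sgn}(y')$ and $(b(y)b(y'))^{-1/2}$ equal $|y'|+O(1+|z-w|)$. By (5), the finite-rank operator $E=\widetilde K_D-K_D$ therefore satisfies
$$|E(z,w)|\le Ce^{-(r(z)^2+r(w)^2)/4}\sqrt{b(y)b(y')}.$$
Consequently
$$|\operatorname{Tr}E|+\|E\|_{\rm HS}\le C\int_De^{-r^2/2}b(y)\,d^2z\le C\log n.$$

Set $T=-t(1-tK_D)^{-1}E$ and $h(t)=\det(1+T)=g(t)^2/\det(1-tK_D)$. We have $\|tK_D\|\le0.99$, and $\|K_D\|_{\rm HS}\le Cn^{1/8}$ by (7). Hence
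$$\|T\|_{\rm HS}\le C\log n,\qquad|\operatorname{Tr}T|\le C|\operatorname{Tr}E|+C\|K_D\|_{\rm HS}\|E\|_{\rm HS}\le C\Delta.$$
The inequality $|\det(1+T)|\le\exp(\operatorname{Re}\operatorname{Tr}T+\frac12\|T\|_{\rm HS}^2)$ proves (13). Regularized determinants were used for extreme Ginibre eigenvalues in [5,18].

Now take $D=D_s$. Lemma 2 gives $\mathbb P[N'(D)\le k]\le n^{5k}g(1)$, so $g$ has no zero within distance $n^{-6}$ of $1$. The function $h$ is holomorphic for $|t|\le1.01$, with $h(0)=1$ and $|h|\le e^{C\Delta}$. By Jensen's formula it has $O(\Delta)$ zeros in the disc $|t|<1.005$.

Divide $h$ by the Blaschke product of these zeros in that disc. The quotient has no zeros there, is bounded by $e^{C\Delta}$, and has modulus at least $1$ at the origin. By Harnack's inequality its modulus at $1$ is at least $e^{-C\Delta}$. Each Blaschke factor has modulus at least $cn^{-6}$ at $1$. Therefore
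$$g(1)\ge e^{-C\Delta\log n}\det(1-K_D)^{1/2}\ge e^{-Cn^{1/4}}.$$

It remains to remove the real eigenvalues from $D$. By (12), $\mathbb P[N'(D)=0,V=0]\ge g(1)/2$. On this event, (10) and Lemma 3 give $N(D)\le\log^2n$. For $j\ge1$, Lemma 2 gives
$$\mathbb P[N(D)\le j]\le n^5\,\mathbb P[N(D)\le j-1]+\mathbb P[\mathcal O].$$
Iterating yields $\mathbb P[N(D)=0]\ge e^{-C\log^3n}g(1)$. Another application of (12) proves (14). ∎

### D. The resolvent at many points

Define
$$H_z=\big(1+\|(X-z)^{-1}\|_{\rm HS}^2\big)^{1/2},\qquad M=n^{0.26},$$
with $H_z=\infty$ for $z\in\Lambda$. Given $\eta>0$, call $z$ *tame* if
$$\sum_{\lambda\in\Lambda}\alpha(z,\lambda)\le(\tfrac12+\eta)\log n,\qquad\sum_{\lambda\in\Lambda}\Big[\alpha(z,\lambda)^{4/3}+\log_+\frac1{|z-\lambda|}\Big]\le\eta\log n.$$
The next lemma fixes $\eta$. Its proof uses the Schur recursion of Chalker–Mehlig [19] and Bourgade–Dubach [20].

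**Lemma 5.** *There is an absolute $\eta>0$ with the following property. Let $z_1,\dots,z_k$ be tame points, possibly depending on $\Lambda$, whose imaginary parts are at least $1$ apart. Then*
$$\mathbb P[H_{z_l}>M\text{ for all }l\mid\Lambda]\le n^{-6k}.$$

*Proof.* We use the following description of the Schur form [13,20]. Given $\Lambda$, the matrix $X$ is unitarily conjugate to a block upper triangular matrix $T$, whose entries above the diagonal blocks are independent standard Gaussians. The diagonal blocks are independent of one another and of these entries. They are scalars, except for conjugate pairs $x\pm iy$ when $\beta=1$. Such a pair has a $2\times2$ block $A$ with $\|A\|_{\rm HS}^2=2(x^2+y^2)+d^2$, where $d>0$ has density proportional to $d\,e^{-d^2/2}(d^2+4y^2)^{-1/2}$. In particular, $d^2$ is stochastically dominated by a $\chi_2^2$ variable.

Let $\mathbf g$ be an independent standard Gaussian vector over the same field, and solve $(T-z)v=\mathbf g$ from the last block upward. This gives
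$$1+\|v\|^2=\prod_AY_A(z),\qquad Y_A(z)=1+\|(A-z)^{-1}\mathbf h_A(z)\|^2.$$
Given the later rows of $T$ and $\mathbf g$, the vector $\mathbf h_A(z)$ is independent of $A$. Its coordinates are independent centered Gaussians with unit second absolute moment.

Fix a block and a point $z$. Let $a,a'$ be the inverse squared distances from $z$ to the eigenvalues of $A$, with $a'=d=0$ for a scalar block. Then $\|(A-z)^{-1}\|_{\rm HS}^2=a+a'+d^2aa'$. Write
$$Y_A=(1+a)(1+a')(1+\Theta),$$
and let $\alpha$ be the largest value of $\alpha(z,\lambda)$ over the block. Conditionally on the later rows,
$$|\mathbb E\Theta|\le\alpha^2,\qquad|\Theta|\le3\alpha+(2\alpha+d^2\alpha^2)\|\mathbf h_A\|^2,\qquad\|\Theta\|_{L^j}\le C(j\alpha+j^2\alpha^2).$$
For an integer $q$ with $q\alpha\le c$, the binomial theorem and $\binom qj\le(eq/j)^j$ give $\mathbb E(1+\Theta)^q\le1+C(q\alpha)^2$.

Let $\Theta_l,\alpha_l$ correspond to $z_l$. The separation assumption gives $\sum_l\alpha_l^{2/3}\le C_1$. Put $\theta=400$ and $q_l=\lceil C_1\theta\alpha_l^{-2/3}\rceil$, so that $\sum_l\theta/q_l\le1$. Then
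$$\log\|1+\Theta_l\|_{L^{q_l}}\le C\alpha_l^{4/3}.$$
For $q_l\alpha_l\le c$ this follows from the previous estimate. Otherwise $\alpha_l$ is bounded below and $q_l$ is bounded above, and it is immediate.

Hölder's inequality now gives $\mathbb E\prod_l(1+\Theta_l)^\theta\le\exp(C\sum_l\alpha_l^{4/3})$, whatever the dependence between the points. We apply this to the blocks successively and use
$$\log(1+|z-\lambda|^{-2})\le\alpha(z,\lambda)+C\alpha(z,\lambda)^{4/3}+2\log_+|z-\lambda|^{-1}.$$
By tameness,
$$\mathbb E\Big[\prod_l\big(1+\|(T-z_l)^{-1}\mathbf g\|^2\big)^\theta\,\Big|\,\Lambda\Big]\le n^{k(\theta/2+C\eta)}.$$

Given $T$, the ratio $(1+\|(T-z)^{-1}\mathbf g\|^2)/H_z^2$ is a convex combination of $1$ and squares of standard real Gaussians. By concavity, its logarithm has mean at least $-C$. Jensen's inequality in $\mathbf g$ therefore gives
$$\mathbb E\Big[\prod_lH_{z_l}^{2\theta}\,\Big|\,\Lambda\Big]\le C^kn^{k(\theta/2+C\eta)}.$$
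Choose $\eta$ so that $C\eta\le1$. Since $M^{2\theta}=n^{\theta/2+8}$, Markov's inequality completes the proof. ∎

## IV. EXTREME EIGENVALUES OF SUB-GAUSSIAN MATRICES

We return to a general $\xi$. Let $\mu$, $\check\mu$ and $\gamma$ be the laws of $\xi$, of $-\xi$, and of the standard Gaussian with the same $\beta$. Call their mixtures *admissible*. These laws are centered and uniformly sub-Gaussian. We write $\mathbb P_G$ and $\mathbb E_G$ for the Gaussian ensemble.

### A. Delocalization of the resolvent

Set $\kappa=n^{0.3}$. The following row-removal argument is in the spirit of Rudelson and Vershynin [21].

**Lemma 6.** *Let $X$ have independent entries with admissible laws, and let $|z|\ge\sqrt n$. Outside an event of probability $e^{-\kappa}$, the following holds. If $H_z\le4M$, then $G=(X-z)^{-1}$ and*
$$\varrho_i=n^{-1/2}+(\|Ge_i\|+\|G^*e_i\|)/H_z$$
*satisfy*
$$\max_i\varrho_i^2\le\frac{C\kappa}n,\qquad\sum_i\varrho_i^6\le\frac{C\log^2n}{n^2},\qquad|G_{ji}|\le C\sqrt n\,\varrho_i\varrho_j. \tag{15}$$

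*Proof.* A subscript $I$ denotes restriction to the rows in $I$. Let $|I|\le\kappa/\log n$, and let $A$ be the identity matrix or a coordinate vector. Condition on $B=(X-z)_{I^c}$. We may assume that $B$ has full rank, since otherwise $H_z=\infty$.

Let $\Pi$ be the orthogonal projection onto $\ker B$, which has dimension $|I|$, and let $B^+$ be the pseudoinverse. Since $BGA=A_{I^c}$, we have the orthogonal decomposition
$$GA=\Pi GA+B^+A_{I^c}.$$
Both $\Pi$ and $B^+A_{I^c}$ are independent of $X_I$. With probability at least $1-e^{-3\kappa}$,
$$\|X_I\Pi\|\le C\sqrt\kappa,\qquad\|X_IB^+A_{I^c}\|_{\rm HS}\le C\sqrt\kappa\,\|B^+A_{I^c}\|_{\rm HS}.$$
The first bound is the usual net argument on two spheres of dimension $O(|I|)$. For the second, the squared ratio of the two norms is a sum of $|I|$ independent convex combinations of squares of sub-Gaussian variables. Jensen's inequality and the exponential Markov inequality then apply.

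The identity $z(GA)_I=X_IGA-A_I$ now gives
$$\sqrt n\,\|(GA)_I\|_{\rm HS}\le C\sqrt\kappa\,\|GA\|_{\rm HS}+\|A_I\|_{\rm HS}. \tag{16}$$
There are at most $2e^\kappa$ sets $I$. With the stated probability, (16) therefore holds for all $I$ and $A$, both for $X$ and for its transpose.

Taking $A$ to be the identity gives $\sum_{i\in I}\varrho_i^2\le C\kappa/n$, which includes the first bound in (15). The $\lfloor\kappa/\log n\rfloor$ largest $\varrho_i$ contribute at most $C(\kappa/n)^3\le Cn^{-2}$ to $\sum\varrho_i^6$. The others satisfy $\varrho_i^2\le C\log n/n$, and $\sum_i\varrho_i^2\le9$. This proves the second bound. Taking $A=e_i$ and $I=\{j\}$ proves the third, because $\sqrt\kappa H_z\le\sqrt n$. ∎

### B. Comparison with a multiplicative error

Let $\Omega$ be an open rectangle with sides at most $2n$ and boundary in $\{|z|\ge\sqrt n\}$. Choose a $1/n$-net $\mathcal Z\subset\partial\Omega$ with at most $n^3$ points. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,\log2]$ and to $0$ on $[\log3,\infty]$. A *test function* is
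$$f(X)=\mathbf 1\{N(\Omega)\ge k\}\,\chi(u-\log M),\qquad u=\frac1M\log\sum_{z\in\mathcal Z}H_z^M,$$
where $k$ is an integer. Thus $0\le f\le\mathbf 1\{N(\Omega)\ge k\}$. The second inequality is an equality when $\max_{\mathcal Z}H_z\le M$, and $f=0$ when $\max_{\mathcal Z}H_z\ge3M$.

**Proposition 7.** *Let $L=\sum_ac_af_a$ be a real linear combination of at most $n$ test functions, with $\sum_a|c_a|\le M$. Then, for large $n$,*
$$\big|\log\mathbb Ee^L-\log\mathbb E_Ge^L\big|\le n^{1/8}.$$

The proof uses Lindeberg's replacement method, applied to non-Hermitian local statistics by Tao and Vu [22], in the continuous form of Knowles and Yin [23]. The third moment of $\xi$ is handled through the invariance of $L$ under conjugation by diagonal sign matrices.

*Proof.* Call $X$ *good* if its entries have modulus at most $\sqrt\kappa$ and the conclusion of Lemma 6 holds at every net point. For independent admissible entries, this fails with probability at most $e^{-c\kappa}$.

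*Step 1: derivatives.* Fix a good $X$. Call $a$ *active* if $\max_{\mathcal Z_a}H_z(X)\le4M$, and let $L_X$ be the sum of the active terms of $L$. We let one or two entries vary over values of modulus at most $\sqrt\kappa$. The symbol $\partial_e$ denotes a derivative in the real or imaginary part of the entry $e=(i,j)$.

For a point $z$ of an active net, set $w_{z,e}=M^2\varrho_i\varrho_j$, evaluated at $X$. By (15),
$$\sqrt\kappa\,w_{z,e}\le Cn^{-0.03},\qquad\sum_ew_{z,e}^6\le C\,\Xi/n,\qquad\Xi:=n^{0.12}\log^4n.$$
Let $E_e$ be the matrix unit at position $e$. The last bound in (15) and the inequality $C\sqrt n\le M^2$ give, for every $l\ge1$,
$$\|GE_{e_1}G\cdots E_{e_l}G\|_{\rm HS}\le\frac{4H_z}M\prod_{j=1}^lw_{z,e_j}.$$
The resolvent expansion therefore converges throughout the region of variation. In that region $M\log H_z$ changes by $o(1)$, and
$$|\partial_{e_1}\cdots\partial_{e_l}(M\log H_z)|\le C\prod_jw_{z,e_j},\qquad1\le l\le6. \tag{17}$$

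In particular, the eigenvalues stay at distance at least $1/(5M)>1/n$ from the active nets. None crosses the corresponding boundaries, so the indicators in $L_X$ are constant. If a modified matrix $X'$ is also good, the same argument started at $X'$ shows that every $a$ with $f_a(X')\ne0$ is active at $X$. Hence $L(X')=L_X(X')$ for such $X'$.

Define, with all quantities evaluated at $X$,
$$\bar w_{a,e}^6=\frac{\sum_{z\in\mathcal Z_a}H_z^Mw_{z,e}^6}{\sum_{z\in\mathcal Z_a}H_z^M},\qquad W_e^6=\sum_{a\text{ active}}\frac{|c_a|}M\,\bar w_{a,e}^6.$$
Set $W_e=0$ if $X$ is not good. The weights $H_z^M$ change by bounded factors in the region of variation. By (17), the chain rule and Hölder's inequality, the derivatives of $Mu$, and then those of $Mf_a$, are at most $C\prod_j\bar w_{a,e_j}$ for orders $1$ to $6$. Hölder's inequality again bounds the derivatives of $L_X$ by $C\prod_jW_{e_j}$. Since $\sqrt\kappa\,W_e=o(1)$, we obtain
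$$|\partial_{e_1}\cdots\partial_{e_l}e^{L_X}|\le Ce^{L(X)}\prod_jW_{e_j}\quad(l\le6),\qquad\sum_eW_e^6\le C\,\Xi/n. \tag{18}$$

*Step 2: replacing entries.* The quantity $Z=\mathbb Ee^L$ is multilinear in the laws of the entries, which we take to be admissible. Let $\nu$ be a difference of two admissible laws that annihilates the polynomials of degree less than $k$ in the real and imaginary parts, where $k\in\{3,4\}$. Let $Z_e$ be the result of substituting $\nu$ for the law of entry $e$. Define $Z_{ee'}$ similarly for two distinct entries. We claim that
$$|Z_e|\le C\,\mathbb E[e^LW_e^k]+e^{-c\kappa},\qquad|Z_{ee'}|\le C\,\mathbb E[e^LW_e^3W_{e'}^3]+e^{-c\kappa}. \tag{19}$$

Write $Z_{ee'}=\mathbb E\iint e^{L(X')}\nu(dx)\nu(dx')$, where $X'$ is $X$ with the two entries set to $x,x'$. The measure $|\nu|$ is bounded by a sum of two admissible laws. With error $Ce^{M-c\kappa}$, we may therefore restrict to good $X$ and to $|x|,|x'|\le\sqrt\kappa$, and replace $L$ by $L_X$.

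Let $\mathcal T,\mathcal T'$ denote Taylor expansion to degree $2$ at zero in $x$ and in $x'$. By (18),
$$|(1-\mathcal T)(1-\mathcal T')e^{L_X}|\le C|x|^3|x'|^3e^{L(X)}W_e^3W_{e'}^3.$$
Each of $\mathcal Te^{L_X}$, $\mathcal T'e^{L_X}$ and $\mathcal T\mathcal T'e^{L_X}$ is a polynomial of degree at most $2$ in one variable, with coefficients $O(ne^M)$. Its truncated integral is thus $O(ne^{M-c\kappa})$. Since $M=o(\kappa)$, this proves the second bound in (19). A single Taylor expansion to degree $k-1$ proves the first.

Because $Z\ge e^{-M}$, the terms $e^{-c\kappa}$ remain negligible after division by $Z$ and summation over entries.

*Step 3: interpolation.* For $\omega\in[-1,1]^n$, give the diagonal entries the law $\mu$, and give each off-diagonal entry $(i,j)$ the admissible law
$$\tfrac12(\mu+\check\mu)+\tfrac12\omega_i\omega_j(\mu-\check\mu).$$
Let $\varphi(\omega)$ be the resulting value of $\log Z$.

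First interpolate linearly, in all entries at once, between $\gamma$ and the laws at $\omega=0$. The moments match to order $3$ off the diagonal and to order $2$ on it. By Hölder's inequality and (18),
$$\sum_eW_e^4+\sum_iW_{ii}^3\le C(\Xi^{2/3}+\Xi^{1/2}).$$
By (19), the derivative of $\log Z$ along this path is $O(\Xi)$. Hence $|\varphi(0)-\log\mathbb E_Ge^L|\le C\,\Xi$.

Next, put $S_j=\sum_{i\ne j}(W_{ij}^3+W_{ji}^3)$. The law of each entry is affine in $\omega_j$, so (19) gives
$$|\partial_{\omega_j}Z|\le C\,\mathbb E[e^LS_j]+e^{-c\kappa},\qquad|\partial_{\omega_j}^2Z|\le C\,\mathbb E[e^LS_j^2]+e^{-c\kappa}.$$
We have $\sum_jS_j^2\le4n\sum_eW_e^6\le C\,\Xi$. By Cauchy–Schwarz, it follows that $\sum_j|\partial_{\omega_j}^2\varphi|\le C\,\Xi$ on the whole cube.

At a vertex $\omega$ of the cube, the matrix has the law of $\operatorname{diag}(\omega)X\operatorname{diag}(\omega)$, where $X$ is the original i.i.d. matrix. This conjugation preserves the spectrum and every $H_z$. So $\varphi=\log\mathbb Ee^L$ at every vertex.

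Let the coordinates of $\omega(t)$ be independent Brownian motions started at $0$ and stopped at $\pm1$. At time $t=C\log n$ they have all stopped, with probability at least $1-1/n$. Itô's formula gives $|\mathbb E\varphi(\omega(t))-\varphi(0)|\le C\,\Xi\log n$. Since $|\varphi|\le M$, we conclude that
$$|\log\mathbb Ee^L-\log\mathbb E_Ge^L|\le C\,\Xi\log n+2M/n\le n^{1/8}.\qquad∎$$

### C. Proof of Theorem 2

*Lower bound.* Fix $\delta\in(0,1]$, and let $0\le s\le n^{1/10}$. Let $f$ be the test function with $\Omega=(-n,\sqrt n+s)\times(-n,n)$ and $k=n$. It vanishes unless $N(D_s)=0$.

Consider a Gaussian spectrum with $N(D_{s-\delta})=0$ and $V=0$. All its points lie in $\Omega$, at distance at least $\delta$ from the boundary. By Lemma 3 every boundary point is tame, the second sum in the definition being $O(k_n)$. Lemma 5 for one point and a union bound over the net show that $f=1$ with conditional probability at least $1/2$.

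Proposition 7 with $L=Mf$ gives
$$1+e^MP_n(s)\ge\mathbb Ee^{Mf}\ge\tfrac12e^{M-n^{1/8}}\,\mathbb P_G[N(D_{s-\delta})=0,\ V=0].$$
By (7) and (14), the right side tends to infinity. Hence
$$\log P_n(s)\ge\tfrac\beta2\log\det(1-K_{D_{s-\delta}})-Cn^{1/8}\log^2n. \tag{20}$$
Applying Lemma 1 and then letting $\delta\to0$ proves the lower bound in (i).

For large $n$, assertion (ii) follows from (20) and (7) when $s\le n^{1/10}$, and from (4) otherwise. For the finitely many remaining $n$, it suffices to show that $P_n(0)>0$. The support of $\mu$ contains a point $x$ with $\operatorname{Re}x\le0$. The matrix with all entries equal to $x$ has spectrum contained in $\{0,nx\}$. So $N(D_0)=0$ on a neighborhood of this matrix, and that neighborhood has positive probability.

*Upper bound.* Fix $s\ge0$, $\delta\in(0,1/2)$, a finite $S>s+3\delta$, and $\rho>0$. Set $D=D_{s+3\delta,S}$.

Call *centers* the points of the lattice $\delta(\mathbb Z+i\mathbb Z)$ within sup-distance $\delta/2$ of $D\cap\{r\le\log n\}$. There are $O(n^{1/4}\sqrt{\log n})$ of them. Around each center, take the squares of half-sides $\delta(1+j/J)$ for $1\le j\le J=\lceil\log n\rceil$. All these squares lie in $D_s$. Let $f_Q$ be the test function of the square $Q$ with $k=1$, and put
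$$L=-\log n\sum_Qf_Q.$$
The absolute values of the coefficients sum to less than $M$, and $L=0$ when $N(D_s)=0$. Proposition 7 gives
$$P_n(s)\le e^{n^{1/8}}\,\mathbb E_Ge^L. \tag{21}$$

Condition on a Gaussian spectrum with
$$N(D)>\rho n^{1/4},\qquad V\le n^{1/4}/\sqrt{\log n}.$$
Split it into a regular set and $V$ exceptional points. At least $\rho n^{1/4}/2$ regular points lie in $D$. By Lemma 3, each horizontal strip of bounded height contains $O(k_n)$ of them. We can therefore choose $2m$ centers, with $m\ge cn^{1/4}/k_n$, such that their imaginary parts are at least $3$ apart and each is within sup-distance $\delta/2$ of an eigenvalue.

The sum of $\alpha(\zeta,\lambda)$ over these centers $\zeta$ and all exceptional $\lambda$ is at most $CV$. Keep $m$ centers at which the exceptional sum is at most $CV/m=o(\log n)$. The same bound holds, up to a constant, within distance $2$ of each kept center. Together with Lemma 3, this verifies the conditions for tameness on all squares around these centers, except for the logarithmic term.

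We control that term by choosing the square. Around a kept center there are $\ell=o(\log n)$ eigenvalues within distance $3$. Let $d_1,\dots,d_\ell$ be their sup-distances from it. Discard the half-sides at distance less than $\delta/J$ from some $d_i$, of which there are at most $2\ell\le J/2$. For each $i$, the sum of $\log_+|h-d_i|^{-1}$ over the remaining half-sides $h$ is at most
$$2\sum_{j=1}^J\log\frac J{\delta j}\le CJ.$$
Some $h$ therefore has $\sum_i\log_+|h-d_i|^{-1}\le C\ell$. A point on the boundary of that square is at distance at least $|h-d_i|$ from the $i$th eigenvalue, and at distance more than $1$ from the eigenvalues outside this list. So every such point is tame.

We have selected $m$ squares, each containing an eigenvalue and having a tame boundary. Boundary points of different squares have imaginary parts at least $1$ apart. If $f_Q\ne1$ for at least half of these squares, then $H_z>M$ at $\lceil m/2\rceil$ net points on distinct squares. By Lemma 5, this has conditional probability at most $2^m(n^3\cdot n^{-6})^{m/2}$. Otherwise $e^L\le n^{-m/2}$. Thus
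$$\mathbb E_G[e^L\mid\Lambda]\le2n^{-m/2}\le e^{-cn^{1/4}\log\log n}.$$

By (11), the spectra with $V>n^{1/4}/\sqrt{\log n}$ have even smaller probability. Consequently
$$\mathbb E_Ge^L\le\mathbb P_G[N(D)\le\rho n^{1/4}]+2e^{-cn^{1/4}\log\log n}.$$
For $t\in(0,1)$, the probability on the right is at most $(1-t)^{-\rho n^{1/4}}g(t)$, since $N'\le N$. By (21), (13) and Lemma 1,
$$\limsup_{n\to\infty}n^{-1/4}\log P_n(s)\le-\rho\log(1-t)-\tfrac\beta2F(s+3\delta,S,t).$$
Let $\rho\to0$, and then $t\to1$, $S\to\infty$ and $\delta\to0$. By monotone convergence the right side tends to $-\frac\beta2F(s)$. This proves (i). ∎

## V. DISCUSSION

Equation (2) describes the whole resonance curve. When $-\sqrt\varepsilon\log p_n$ is plotted against $\varepsilon\sqrt n$, the curves converge to the single-peaked function $\beta\mathcal R$ as $\sigma\to1^-$. For real weights the peak is half as high as for complex weights, which reflects the pairing of conjugate eigenvalues. Its position is the same, and real eigenvalues do not contribute at this order.

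The function $F$ also agrees with the macroscopic theory. Its definition gives $F(-t)\sim\frac{2^{13/2}}{105\pi}t^{7/2}$ as $t\to\infty$. Formally substituting $t=x\sqrt n$ into $n^{1/4}F(-t)$ reproduces the behavior near the edge of the rate function in [9, Eq. (2.7)]. This is only a consistency check, since Theorem 2 does not cover that range.

Our asymptotics for $p_n$ are logarithmic. They do not determine its prefactor or the corrections to $n^*$, which may be substantial at simulated sizes because $c_*$ is small. They also concern only the linear stability of the rest state. Whether the probabilities of limit cycles and of chaos, studied numerically in [2], peak on the same scale $(1-\sigma)^{-2}$ is not settled here.

## REFERENCES

1. H. Sompolinsky, A. Crisanti and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
2. G. Wainrib and L. C. García del Molino, *Optimal system size for complex dynamics in random neural networks near criticality*, arXiv:1301.3779.
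3. M. Bender, Probab. Theory Relat. Fields **147**, 241 (2010).
4. G. Akemann and M. J. Phillips, J. Stat. Phys. **155**, 421 (2014).
5. G. Cipolloni, L. Erdős, D. Schröder and Y. Xu, *Directional extremal statistics for Ginibre eigenvalues*, arXiv:2206.04443.
6. G. Cipolloni, L. Erdős and Y. Xu, *Universality of extremal eigenvalues of large random matrices*, arXiv:2312.08325.
7. Y. Xu and Q. Zeng, *Large deviations for the extremal eigenvalues of Ginibre ensembles*, arXiv:2512.12711.
8. S.-S. Byun, Y.-W. Lee and S. Oh, *Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices*, arXiv:2603.16339.
9. S.-S. Byun, *What is the probability that all eigenvalues of a Ginibre matrix lie in a half-plane, and how are they distributed?*, arXiv:2612.26139.
10. Y. Han, *Large deviations of the spectral radius of iid subgaussian random matrices*, arXiv:2610.05498.
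11. J. Alt, L. Erdős and T. Krüger, Probab. Math. Phys. **2**, 221 (2021); arXiv:1907.13631.
12. J. Ginibre, J. Math. Phys. **6**, 440 (1965).
13. A. Edelman, J. Multivariate Anal. **60**, 203 (1997).
14. H.-J. Sommers and W. Wieczorek, *General eigenvalue correlations for the real Ginibre ensemble*, arXiv:0806.2756.
15. E. Kanzieper, M. Poplavskyi, C. Timm, R. Tribe and O. Zaboronski, *What is the probability that a large random matrix has no real eigenvalues?*, arXiv:1503.07926.
16. Y. Ameur, *A localization theorem for the planar Coulomb gas in an external field*, arXiv:1907.00923.
17. E. Thoma, *Overcrowding and separation estimates for the Coulomb gas*, arXiv:2210.05902.
18. B. Rider and C. D. Sinclair, *Extremal laws for the real Ginibre ensemble*, arXiv:1209.6085.
19. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
20. P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).
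21. M. Rudelson and R. Vershynin, Duke Math. J. **164**, 2507 (2015).
22. T. Tao and V. Vu, *Random matrices: universality of local spectral statistics of non-Hermitian matrices*, arXiv:1206.1893.
23. A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).
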